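# When Candour Ends: The Value and Lifetime of a Reputation for Voluntary Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm's value follows a Black–Scholes model. Before a mandatory report, its manager observes the value at Poisson times of intensity $\lambda$, and either discloses each observation at once or withholds it for good. With a fixed probability $\rho_0\in(0,1)$ he is *candid* and discloses everything. Otherwise he is an *opportunist*, who cannot commit and maximizes a time average of the Bayesian market price, with a continuous positive weight. We prove that equilibria exist when payoff-irrelevant randomization is available. As $\lambda\to\infty$, in every equilibrium and with probability tending to one, *the opportunist switches exactly once*. Until a publicly observable time he withholds a vanishing fraction of his observations. From then on he follows a threshold rule and withholds a positive fraction. The limiting switching time is a Brownian first-passage time conditioned to precede the report, and its law depends only on $\rho_0$ and the weight. His reputational premium is asymptotically proportional to $\Phi^{-1}((1+\rho_0)/2)/\lambda$, with a constant given by a variational formula. No Markov restriction or equilibrium refinement is used.

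**Mathematics Subject Classification:** Primary 91G50, 91A27; Secondary 60F17, 60G40.

**Keywords:** Voluntary disclosure; reputation; candid and sparing reporting; first-passage time; convex duality.

## 1 Introduction

A silent firm may have no news, or news that it prefers to hide. Dye [Dye] showed that this doubt supports threshold disclosure, with silence priced at a discount. A manager believed to disclose everything would escape the discount, but would then gain by hiding something. Can a self-interested manager keep a reputation for candour, what is it worth, and when does he give it up?

Gietzmann and Ostaszewski [GieO] raise these questions in continuous time, with Black–Scholes values, Poisson observations and a mandatory reporting date. Their manager chooses between *candid* reporting and *sparing* (threshold) reporting. With constant pay parameters, they show that a policy which starts candid switches at most once. Their objective is a reduced form with a penalty term. Moreover, the manager is assumed to keep to his policy, because systematic departures would be detected statistically and would cost him his reputation (the closing Remark of their §3.4).

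Here that statistical discipline is the only force restraining the manager. There is no penalty term, he may deviate at every observation, and the market applies Bayes' rule to his whole record. Following Beyer and Dye [BeyD], the market allows some probability that he is candid by nature. When news is frequent, we derive a single switch from candid to sparing reporting, find its limiting distribution, and find the reputational premium to leading order. These limits are common to all equilibria.

We do not solve the game for fixed $\lambda$. Withheld observations leave persistent private information, and continuation payoffs may depend on the entire history. Instead we prove two inequalities. To keep the manager nearly candid, his continuation premium must fluctuate by at least a certain amount. To earn a given amount by concealment, he must leak at least a certain amount of information. The sharp constants in the two inequalities coincide, and a duality argument forces both to be asymptotic equalities.

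Subsection 1.1 reviews earlier work. Section 2 states the model and the theorems, Section 3 analyses a single period of silence, and Section 4 gives examples. The limit theorems are proved in Section 5, and Section 6 concludes. Existence is proved in Appendix A. Appendix B contains the sharp analytic estimate and a list of symbols.

### 1.1 Related literature on disclosure and reputation

The closest models are [GieO] and the two-period model of [BeyD], in which strategic managers disclose bad news to appear forthcoming. Kremer, Schreiber and Skrzypacz [KreSS] study now-or-never disclosure of a random walk and obtain forward-looking thresholds. They have no candid type, and our sparing phase corresponds to their setting. Kolb and Zhou [KolZ] study the timing of a single piece of evidence about an evolving state.

Benabou and Laroque [BenL] study reputations for honesty in asset markets. Fudenberg and Levine [FudL] and Gossner [Gos] bound reputational payoffs in all equilibria, and our Lemma 4 uses Gossner's entropy argument. Here that argument bounds the order of the premium but does not give its constant. Cripps, Mailath and Samuelson [CriMS] show that under imperfect monitoring false reputations eventually disappear, whereas we obtain the law of the time at which this happens. Faingold and Sannikov [FaiS] characterize equilibria when signals are Brownian from the outset. Their comparison of the volatilities of beliefs and continuation values is an antecedent of our method.

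The function $I$ of §3.4 is a variant of the one in the Mertens–Zamir bound on martingale variation [MerZ]. De Meyer [DeM] linked such Gaussian limits to duality in zero-sum repeated games. An informed player who steers a public Brownian motion to zero appears in the insider-trading model of Campi and Çetin [CamC]. Our existence proof uses self-generation [AbrPS], and randomization in the spirit of [HarRR] and [Man].

## 2 The model and its findings

The discounted value of the firm is $X_t=\exp(\sigma B_t-\sigma^2t/2)$ for $0\le t\le1$, where $B$ is a Brownian motion and $\sigma>0$. The manager observes $X_t$ exactly at the jumps of an independent Poisson process of intensity $\lambda$. The market does not see the jumps. Each observation is disclosed truthfully at once, or never, and $X_1$ is published at time $1$.

Each observation carries an independent uniform *label*, which the manager sees and which is published if he discloses. An independent uniform *lottery* is drawn publicly at time $0$ and just after each disclosure. These devices are needed only for existence. The limit theorems also cover equilibria that ignore them.

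With probability $\rho_0\in(0,1)$ the manager is candid and discloses every observation. Otherwise he is an opportunist. Given the public information $\mathcal F_t$, the price and the reputation are
$$P_t=\mathbb E[X_1\mid\mathcal F_t],\qquad \rho(t)=\mathbb P(\text{candid}\mid\mathcal F_t).$$
The opportunist maximizes the expectation of $\int_0^1w(t)P_t\,dt$, where the pay-for-performance weight $w:[0,1]\to(0,\infty)$ is continuous. His strategy may be random and may depend on all he has seen.

An *equilibrium* is a strategy that is optimal against the price rule it generates. Under any strategy, the law of the public history is absolutely continuous with respect to the candid law (Lemma 1). So no off-path beliefs are needed.

**Theorem 1 (Existence).** *With labels and lotteries available, an equilibrium exists for every $\lambda>0$.*

The opportunist's *reputational premium* is
$$\Pi_\lambda=\mathbb E\Big[\int_0^1w(t)(P_t-X_t)\,dt\ \Big|\ \text{opportunist}\Big].$$
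Its size involves a universal constant. For a standard Brownian motion $b$ and functions of $(s,x)\in(0,\infty)\times\mathbb R$, put
$$\langle f,g\rangle=\int_0^\infty e^{-s}\,\mathbb E[f(s,b_s)g(s,b_s)]\,ds,\qquad Ja(s,x)=\int_0^s\mathbb E[a(u,b_u)\mid b_s=x]\,du,$$
and let $\|\cdot\|$ be the associated norm. Let $\mathcal A$ consist of the nonzero measurable functions $a$ with values in $[0,1]$ that vanish for large $s$. Define
$$c(a)=\frac{-\langle x,a\rangle}{\|Ja-a\|},\qquad c_*=\sup_{a\in\mathcal A}c(a).$$
The numerator is the gain from a pattern $a$ of concealment, and the denominator measures its statistical visibility. Appendix B shows that $2/3\le c_*^2\le2$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, write
$$z(\rho)=\Phi^{-1}\Big(\frac{1+\rho}2\Big),\qquad \Sigma(t)=c_*\Big(\int_t^1w^2\Big)^{1/2},\qquad F(t,r)=2\Phi\Big(\frac r{\Sigma(t)}\Big)-1 .$$

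In the following theorems $\sigma,w,\rho_0$ are fixed, $\lambda\to\infty$, and an **arbitrary** equilibrium is chosen for each $\lambda$. "With high probability" means with probability tending to one.

**Theorem 2 (Value of a reputation).** *As $\lambda\to\infty$,*
$$\lambda\Pi_\lambda\longrightarrow c_*\,\sigma\Big(\int_0^1w^2\Big)^{1/2}\,\Phi^{-1}\Big(\frac{1+\rho_0}2\Big).$$

To describe sparing behaviour, fix the public history before $t<1$, and let $P_u$ for $u\ge t$ be the price under continued silence. Put
$$\Gamma_t(x)=\sup_{T}\ \mathbb E\Big[\int_t^{T}w(u)(P_u-X_u)\,du\ \Big|\ X_t=x\Big],$$
where the stopping time $T$ is a later observation time or $1$. This is the gain from withholding $x$ for a manager who ignores all consequences beyond his next disclosure. For $x'>x$,
$$\Gamma_t(x)-\Gamma_t(x')\ge(x'-x)\,(\min w)\,\frac{1-e^{-\lambda(1-t)}}\lambda. \tag{1}$$
Also $\Gamma_t$ is continuous and $\Gamma_t(0+)>0$. So it has a unique zero $\gamma_t$, the *sparing threshold*. Finally, define the public *switching time*
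$$\theta_\lambda=\inf\{t:\rho(t)\le\underline\rho\}\wedge1,\qquad \underline\rho=\exp(-\log^2\lambda).$$

**Theorem 3a (Single switch).** *There is $c>0$ such that, for each $\delta>0$, the following hold with high probability, given that the manager is an opportunist.*

(i) *$\theta_\lambda<1$, and at most $3\sqrt\lambda\log\lambda$ observations are withheld before $\theta_\lambda$.*

(ii) *From $\theta_\lambda$ on, each observation is disclosed if and only if $X_t>\gamma_t$.*

(iii) *In every subinterval of $[\theta_\lambda,1]$ of length $l\ge\delta$, at least $c\lambda l$ observations are withheld.*

**Theorem 3b (Location of the switch).** *For a Brownian motion $W$, put*
$$\zeta_t=\Sigma(0)z(\rho_0)+c_*\int_0^tw\,dW,\qquad \theta=\inf\{t:\zeta_t=0\}\wedge1 .$$
*Then $\theta_\lambda$ converges in law to $\theta$. Jointly with it, the reputation at the latest disclosure up to time $t$ converges in law to $F(t,\zeta_{t\wedge\theta})$, locally uniformly on $[0,1)$. For $0<t<1$,*
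$$\mathbb P(\theta_\lambda\le t\mid\text{opportunist})\longrightarrow\frac2{1-\rho_0}\Big[1-\Phi\Big(\frac{z(\rho_0)}{\sqrt{\Lambda(t)}}\Big)\Big],\qquad \Lambda(t)=\frac{\int_0^tw^2}{\int_0^1w^2}. \tag{2}$$

**Remark.** Up to time $\theta$, the process $\zeta$ is the limit of the rescaled continuation premium. Reputation thus acts as capital, and candour ends when the capital runs out. By the reflection principle, $F(t,\zeta_t)$ is the probability that it lasts until the mandatory report.

## 3 The price of silence

Positive constants $C,c$ depend only on $\sigma,w,\rho_0$ and on any subscripts shown. In this section $o(1)$ is uniform over equilibria and histories.

### 3.1 Spells of silence

Let $t_0=0$, let $t_1<t_2<\dots$ be the voluntary disclosure times, and set $t_k=1$ thereafter. If $t_k<1$, *spell $k$* runs from $t_k$ to $t_{k+1}$. Sums over $k$ run over spells. Put $\rho_k=\rho(t_k)$, and include the lottery drawn at $t_k$ in $\mathcal F_{t_k}$.

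Within a spell we use the time $s=\lambda(t-t_k)$, so the deadline is $D=\lambda(1-t_k)$. The spell is *regular* if $D\ge\sqrt\lambda$.

We mostly work under the share measure $d\tilde{\mathbb P}=X_1\,d\mathbb P$. By Cauchy–Schwarz, for any event $A$,
$$\mathbb P(A)\le C\tilde{\mathbb P}(A)^{1/2},\qquad\tilde{\mathbb P}(A)\le C\mathbb P(A)^{1/2}, \tag{3}$$
and the same holds conditionally on $\mathcal F_{t_k}$. So convergence in probability means the same under both measures. With $\varepsilon=\sigma/\sqrt\lambda$, write
$$X_{t_k}/X_t=\exp(-\varepsilon b_s-\varepsilon^2s/2)=1-\varepsilon Z_s .$$
Under $\tilde{\mathbb P}$, $b$ is a standard Brownian motion, and $Z$ is a martingale with $\tilde{\mathbb E}\sup_{u\le s}Z_u^4\le Cs^2$ for $s\le\lambda$. For fixed $s$, $Z_s\to b_s$ in $L^2$.

A *rule* $T$ is a randomized choice of the stopping time $\tau$ that ends the spell, either an observation time or $D$. Its *signal* is $(\tau,b_\tau)$ together with the label. A subscript $T$ denotes expectation under that rule, given $\mathcal F_{t_k}$.

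Let $Q$ be the candid rule and $S$ the opportunist's rule given $\mathcal F_{t_k}$. His earlier private information is independent of future returns, so it acts only as randomization. The market expects the mixture $M=\rho_kQ+(1-\rho_k)S$.

**Lemma 1.** (i) *Each rule has a "flux" $a\ge0$ such that $\tilde{\mathbb P}(\tau\ge s\mid b_s)=e^{-s}(1+Ja(s,b_s))$ for $s\le D$. On $\{\tau<D\}$, the density of $(\tau,b_\tau)$ relative to $Q$ is $1+Ja-a$. The density of the signal is at most $e^\tau$.*

(ii) *If $a\in\mathcal A$ vanishes from some time before $D$, there is a rule $T_a$ with flux $a$ and signal density $1+Ja-a$.*

**Proof.** Define $v$ by $\tilde{\mathbb P}(\tau\ge s\mid b_s)=e^{-s}v(s,b_s)$. Observations up to and including $\tau$ have intensity $e^{-s}v\,ds\,\tilde{\mathbb P}(b_s\in dx)$. Let $a$ be the part of $v$ that is withheld. Then $(\tau,b_\tau)$ has density $v-a$ before $D$ and $v$ at $D$, and the signal density is at most $v\le e^s$.

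The event $\{\tau\ge s\}$ occurs if there is no observation before $s$, or if the last one belongs to the spell and is withheld. Splitting on the time of that observation gives $v=1+Ja$.

For (ii), withhold with probability $a/(1+Ja)$, ignoring labels. The resulting Volterra equation $v=1+J(av/(1+Ja))$ has the unique bounded solution $1+Ja$. □

Let $L$ be the signal density of $M$ relative to $Q$. Signal densities are the same under $\mathbb P$ and $\tilde{\mathbb P}$, because the signal determines $X_{t_{k+1}}/X_{t_k}$. During silence write $P_t=X_{t_k}(1+\varepsilon p_s)$. Bayes' rule gives
$$L\ge\rho_k,\qquad\rho_{k+1}=\frac{\rho_k}L,\qquad p_s=\frac{\tilde{\mathbb E}_M[Z_s;\tau>s]}{\mathbb P_M(\tau>s)}. \tag{4}$$

### 3.2 Equilibrium conditions

Over the spell, a rule $T$ earns the premium $(\varepsilon/\lambda)X_{t_k}f(T)$, where
$$f(T)=\tilde{\mathbb E}_T\int_0^\tau w(t_k+s/\lambda)\big(p_s(1-\varepsilon Z_s)-Z_s\big)\,ds. \tag{5}$$
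Prices are unbiased, so $f(M)=0$. The candid type suffers the discount
$$d_k=-f(Q)=-\int_0^De^{-s}w(t_k+s/\lambda)\,p_s\,ds.$$

Let $(\varepsilon/\lambda)X_{t_k}R_k$ be the largest premium attainable from $t_k$ on, with $R_k=0$ if $t_k=1$. For fixed $\lambda$, $R_k$ is bounded, since $P_t\le e^\lambda X_{t_k}$ during spell $k$. Also $R_k\ge0$, because the premiums of the two types are both attainable and average to zero. Dynamic programming gives
$$R_k\ge f(T)+\tilde{\mathbb E}_TR_{k+1}\quad\text{for all }T,\qquad\text{with equality for }T=S\text{ if }\rho_k<1. \tag{6}$$

Let $\ell_k\ge0$ be the slack in (6) for $T=Q$, and put
$$r_k=R_k/\sqrt\lambda,\qquad y_k=r_{k+1}-r_k,\qquad G_k=(1-\rho_k)r_k .$$
Thus $\lambda\Pi_\lambda=\sigma\,\mathbb Er_0$. From (6) and $f(M)=0$,
$$\tilde{\mathbb E}_M\,y_k=-\frac{\rho_k\ell_k}{\sqrt\lambda},\qquad\tilde{\mathbb E}_MG_{k+1}-G_k=-\frac{\rho_kd_k}{\sqrt\lambda}. \tag{7}$$
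In particular, $r$ is a nonnegative $\tilde{\mathbb P}$-supermartingale.

### 3.3 What concealment earns and what it reveals

We measure the information in a spell by the Hellinger distance $H=H_k$, where $H^2=\tilde{\mathbb E}_Q(\sqrt L-1)^2$. The triangle inequality gives
$$\tilde{\mathbb P}_M(\tau>s)\le(e^{-s/2}+H)^2. \tag{8}$$

**Lemma 2.** *For $s<D$, $e^{-s}|p_s|\le CHe^{-s/5}$. Hence $|d_k|\le CH_k$.*

**Proof.** Put $s_*=2\log(1/H)$, possibly infinite. Under $\mathbb P$, $p_s$ is the conditional mean of $(X_t/X_{t_k}-1)/\varepsilon$ on an event of probability at least $e^{-s}$. This variable has fourth moment at most $Cs^2$. So $|p_s|\le C\sqrt s\,e^{s/4}$, which proves the claim for $s\ge s_*$.

Let $s<s_*$ and $s'=s_*\wedge D$. By (8), $\tilde{\mathbb P}_M(\tau>u)\le4e^{-u}$ for $u\le s_*$. By (4) and optional stopping,
$$e^{-s}|p_s|\le|\tilde{\mathbb E}_Mg|+|\tilde{\mathbb E}_M[Z_{s'};\tau>s']|,\qquad g=Z_\tau1_{\{s<\tau\le s'\}}.$$
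The last term vanishes if $s'=D$. Otherwise Hölder's inequality bounds it by $C\sqrt{s_*}\,e^{-3s_*/4}\le CHe^{-s/5}$.

Under $Q$, $\tau$ is independent of $Z$, so $\tilde{\mathbb E}_Qg=0$. Therefore
$$|\tilde{\mathbb E}_Mg|\le H\big((\tilde{\mathbb E}_Mg^2)^{1/2}+(\tilde{\mathbb E}_Qg^2)^{1/2}\big).$$
Splitting $(s,s']$ into unit intervals and using Cauchy–Schwarz bounds both second moments by $C\sum_{i\ge0}(s+i+1)e^{-(s+i)/2}\le Ce^{-2s/5}$. □

The sharp form of this bound counts only small movements of reputation. It is proved in Appendix B.

**Lemma 3 (Sharp bound on the discount).** *Fix $\delta\in(0,\frac12)$ and put $\chi^2=\tilde{\mathbb E}_Q[(L-1)^2/L;\ |L-1|\le\delta]$. For large $\lambda$, in every regular spell,*
$$d_k\le c_*w(t_k)\chi+\delta H+C_\delta H^2.$$

Write $q(y)=\min(y^2,|y|)$.

**Lemma 4 (Information bounds).** *For large $\lambda$,*
$$\tilde{\mathbb E}\sum_k\rho_kH_k^2\le1,\qquad G_k\le C\sqrt{\rho_k(1-t_k+1/\lambda)},\qquad\tilde{\mathbb E}\sum_kH_k^21_{\{\rho_k>\underline\rho\}}\le C\log^2\lambda .$$

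**Proof.** We have $\tilde{\mathbb E}_Q\log(\rho_{k+1}/\rho_k)=-\tilde{\mathbb E}_Q\log L\ge H_k^2$. So, given $\mathcal F_{t_k}$ and the candid type, $\sum_{j\ge k}H_j^2$ has mean at most $\log(1/\rho_k)$. The first sum in the lemma is therefore at most $\rho_0\log(1/\rho_0)$.

Unbiasedness gives
$$(1-\rho_k)R_k=\rho_k\,\tilde{\mathbb E}\Big[\sum_{j\ge k}d_j\ \Big|\ \mathcal F_{t_k},\text{ candid}\Big].$$
On average $1+D$ spells remain. By Lemma 2 and Cauchy–Schwarz, the right side is at most $C\rho_k\sqrt{(1+D)\log(1/\rho_k)}$. This gives the second bound.

For the third, $\log(1+\rho_k/\underline\rho)$ is a nonnegative supermartingale. Its expected decrement is $\tilde{\mathbb E}_M[Y-\log(1+Y)]$, where $Y=(1/L-1)\rho_k/(\rho_k+\underline\rho)$. If $\rho_k>\underline\rho$, this is at least
$$c\,\tilde{\mathbb E}_Mq(1/L-1)\ge c\,\tilde{\mathbb E}_M(L^{-1/2}-1)^2=cH_k^2.\qquad\square$$

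**Lemma 5 (Deterring concealment).** *Fix $a\in\mathcal A$ and put $\xi=Ja-a$. In regular spells, for large $\lambda$,*
$$-\sqrt\lambda\,\tilde{\mathbb E}_Q[\xi y_k]\ge-w(t_k)\langle x,a\rangle-\ell_k-C_aH_k-o(1), \tag{9}$$
$$H_k+\sqrt\lambda\,\tilde{\mathbb E}_Q\,y_k^-\ge c. \tag{10}$$

**Proof.** By Lemma 1,
$$f(T_a)-f(Q)=\int_0^De^{-s}w(t_k+s/\lambda)\,\tilde{\mathbb E}\big[(p_s(1-\varepsilon Z_s)-Z_s)Ja(s,b_s)\big]ds.$$
As $Ja$ is bounded, Lemma 2 bounds the term in $p_s$ by $C_aH_k$. The other term is $-w(t_k)\langle x,Ja\rangle+o(1)$, and $\langle x,Ja\rangle=\langle x,a\rangle$ because $b$ is a martingale. Now (6) for $T_a$, with $\tilde{\mathbb E}_Q\xi=0$, gives (9).

For (10), take $a=1_{\{s\le1,\,x<0\}}$. Then $f(T_a)\ge c-CH_k$ and $1+\xi\le2$, so (6) gives $c-CH_k\le2\sqrt\lambda\,\tilde{\mathbb E}_Qy_k^-$. □

### 3.4 The duality gap

For $t<1$ and a standard normal $N$, define
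$$\psi(t,r)=2\,\mathbb E(r+\Sigma(t)N)^-,\qquad I(\rho)=2\varphi(z(\rho)),\quad I(1)=0 .$$
Thus $\psi$ is the value of two put options on reputational capital. Differentiation gives
$$\psi_r=F-1<0,\qquad\psi_{rr}=\frac2\Sigma\varphi\Big(\frac r\Sigma\Big),\qquad\psi_t=-\tfrac12c_*^2w^2\psi_{rr},\qquad I''=-\frac1I,$$
and $\inf_r\{\psi(t,r)+(1-\rho)r\}=\Sigma(t)I(\rho)$. Hence the gap
$$\Psi_k=\psi(k/\lambda,r_k)+G_k-\Sigma(k/\lambda)I(\rho_k)$$
is nonnegative, and by Lemma 4 it is bounded.

For $0<\eta<\min(\rho_0,\frac12)$, define the stopping index
$$\kappa=\kappa_\eta=\min\{k:\ \rho_k<\eta,\ \text{ or }\ k\ge(1-\eta)\lambda,\ \text{ or }\ |t_k-k/\lambda|>\lambda^{-1/4}\}.$$
For large $\lambda$, all spells before $\kappa$ are regular. Since $\psi_{rr}\le C_\eta$ for $t\le1-\eta/2$,
$$\Psi_k\ge c_\eta\big(F(k/\lambda,r_k)-\rho_k\big)^2\qquad(k\le\kappa). \tag{11}$$
We shall show that $\Psi$ is almost a submartingale and ends near zero.

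## 4 Examples

**Example 1 (constant pay).** Here $\Lambda(t)=t$. By (2), the median of the opportunist's limiting switching time is $\big(z(\rho_0)/\Phi^{-1}((3+\rho_0)/4)\big)^2$.

| $\rho_0$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Premium factor $z(\rho_0)$ | 0.13 | 0.67 | 1.64 | 2.58 |
| Median switching time | 0.03 | 0.34 | 0.70 | 0.84 |

**Commentary to Example 1.** Frequent news neither removes the candid phase nor postpones the switch to the reporting date. Volatility scales the premium but does not enter (2).

**Example 2 (varying pay).** If $w_1/w_2$ is increasing, then $\Lambda_1\le\Lambda_2$, so the limiting switch is stochastically later under $w_1$. For given $\int_0^1w$, the limiting premium is smallest when $w$ is constant.

**Commentary to Example 2.** Under the objective of [GieO], varying pay can produce a return to candour (their Example 3). In the present game with frequent news, no fixed continuous positive weight does so.

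## 5 Proofs

Fix $a\in\mathcal A$ with $c(a)>0$. Put $\xi=Ja-a$ and $u=-c(a)\xi/\|\xi\|$, so that $u$ is bounded and $\|u\|=c(a)$. For $k<\kappa$ define
$$e_k=\frac{w(k/\lambda)\,u(\tau,b_\tau)}{\sqrt\lambda\,L}.$$
Then $|e_k|\le C_{a,\eta}/\sqrt\lambda$. Since $1+\xi$ is a signal density and $\tilde{\mathbb E}_Q|1/L-1|\le2H_k/\eta$,
$$\tilde{\mathbb E}_Me_k=0,\qquad\lambda\tilde{\mathbb E}_Me_k^2=w(k/\lambda)^2c(a)^2+O(H_k)+o(1). \tag{12}$$
These relations also hold under $\mathbb P$. Indeed, $1+\xi$ is a density there too, the candid signal laws under the two measures differ by $o(1)$ in total variation, and $\mathbb E_Q|L-1|\le CH_k$ by Cauchy–Schwarz. Lemma 4 gives
$$\tilde{\mathbb E}\sum_{k<\kappa}H_k\le\sqrt{\lambda/\eta}. \tag{13}$$

**Proposition 1 (Growth of the gap).** *Fix $\eta$, $a$ and $K>0$. Uniformly over stopping indices $\nu\le\kappa$,*
$$\tilde{\mathbb E}[\Psi_\kappa-\Psi_\nu]\ge c_{\eta,K}\,\tilde{\mathbb E}\sum_{\nu\le k<\kappa}1_{\{r_k\le K\}}\Big(q(y_k-e_k)+\frac{\ell_k}{\sqrt\lambda}\Big)-C_\eta\big(c_*^2-c(a)^2\big)-o(1).$$

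**Proof.** Fix $k<\kappa$ and drop it from the notation. Write $w=w(t_k)=w(k/\lambda)+o(1)$.

*Step 1: the term $\psi$.* Put $\bar\psi=\psi((k+1)/\lambda,\cdot)$ and $\beta=\lambda^{-1/4}$. Let $m$ be the minimum of $\bar\psi''$ on $[r-\beta,r+\beta]$. Then $m=\psi_{rr}(k/\lambda,r)+o(1)$. Since $\bar\psi'(r+\beta)<0$, we also have $|\bar\psi'(r)|\ge m\beta$. Define
$$\mathcal B(y)=\bar\psi(r+y)-\bar\psi(r)-\bar\psi'(r)y,\qquad\Xi=\mathcal B(y)-m(ey-e^2/2).$$
If $|y|\le\beta$, then $\Xi\ge m(y-e)^2/2$. If $|y|>\beta$, convexity gives $\mathcal B(y)\ge m\beta|y|/2$. As $|e|\le\beta/4$ for large $\lambda$, in this case $\Xi\ge\mathcal B(y)/2$. Because $\bar\psi''$ is bounded below on $[-1,K+1]$, both cases give
$$\Xi\ge c_{\eta,K}1_{\{r\le K\}}\,q(y-e).$$

By (9) and (12),
$$\lambda\,\tilde{\mathbb E}_M[ey-e^2/2]\ge\tfrac12w^2c(a)^2-C_{a,\eta}(\ell+H)-o(1).$$
Using (7) and the equation for $\psi_t$, the expected increment of $\psi(k/\lambda,r_k)$ is therefore at least
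$$\tilde{\mathbb E}_M\Xi+\frac{\eta|\bar\psi'(r)|\ell}{\sqrt\lambda}-\frac{mw^2(c_*^2-c(a)^2)}{2\lambda}-\frac{C_{a,\eta}(m\ell+H)+o(1)}\lambda .$$
Since $m\le\lambda^{1/4}|\bar\psi'(r)|$, half of the second term absorbs the error in $m\ell$. Also $|\bar\psi'(r)|\ge c_{\eta,K}$ for $r\le K$. By (13), the errors in $H$ sum to $o(1)$.

*Step 2: the term $G-\Sigma I$.* Fix $\delta\in(0,\frac12)$, and let $\omega$ be the modulus of continuity of $I$ at $2\delta$. On $\{|L-1|\le\delta\}$ we have $|\rho_{k+1}-\rho_k|\le2\delta$, and
$$\tilde{\mathbb E}_M[(\rho_{k+1}-\rho_k)^2;\ |L-1|\le\delta]=\rho^2\chi^2 .$$
Reputation is a martingale, and $I$ is concave with $I''=-1/I$. So, with $\Sigma=\Sigma((k+1)/\lambda)$, the expected decrement of $\Sigma(k/\lambda)I(\rho_k)$ is at least
$$\frac{c_*^2w^2I(\rho)}{2\Sigma\lambda}+\frac{\Sigma\rho^2\chi^2}{2(I(\rho)+\omega)}-\frac{o(1)}\lambda\ \ge\ \frac{c_*w\rho\chi}{\sqrt\lambda}-\frac{C_\eta\omega+o(1)}\lambda,$$
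by the inequality of arithmetic and geometric means. (If $\rho=1$, then $L=1$ and $\chi=0$.)

By (7) and Lemma 3, the expected decrement of $G$ is at most $\rho(c_*w\chi+\delta H+C_\delta H^2)/\sqrt\lambda$. The terms in $\chi$ cancel. Summing and using Lemma 4, the expected change of $G-\Sigma I$ is at least $-\delta-C_\eta\omega-o(1)$. As $\delta$ is arbitrary, it is at least $-o(1)$. Adding Step 1 completes the proof. □

**Corollary 1.** *Fix $\eta$. With high probability, either $\rho_\kappa<\eta$ or $\kappa\ge(1-\eta)\lambda$. Moreover, $\max_{k\le\kappa}\Psi_k\to0$ in probability.*

**Proof.** The event $\{\rho_\kappa\ge\eta,\ |t_\kappa-\kappa/\lambda|>\lambda^{-1/4}\}$ has probability at most $1/\eta$ times its probability under the candid type. The latter tends to zero by Kolmogorov's inequality. This proves the first claim.

Since $\psi(t,r)\le\psi(t,0)=\Sigma(t)I(0)$ for $r\ge0$,
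$$\Psi_\kappa\le\Sigma(\kappa/\lambda)\big(I(0)-I(\rho_\kappa)\big)+G_\kappa .$$
Outside the event above, Lemma 4 bounds this by $C\sqrt\eta+o(1)$. So $\limsup\tilde{\mathbb E}\Psi_\kappa\le C\sqrt\eta$.

Now let $\nu\le\kappa_\eta$ and $\eta'<\eta$, so that $\nu\le\kappa_{\eta'}$. Apply Proposition 1 with $\eta'$ and let $c(a)\to c_*$. This gives $\limsup_\lambda\sup_\nu\tilde{\mathbb E}\Psi_\nu\le C\sqrt{\eta'}$, so the left side is zero. Take for $\nu$ the first index at which $\Psi$ exceeds a given positive level, capped at $\kappa_\eta$. □

**Proof of Theorem 2.** By Corollary 1 and (11), $F(0,r_0)\to\rho_0$ in probability, so $r_0\to\Sigma(0)z(\rho_0)$. By Lemma 4, $r_0$ is bounded. Finally, $\lambda\Pi_\lambda=\sigma\mathbb Er_0$. □

**Proposition 2 (Brownian limit).** *Fix $\eta$. Let $\hat r_k=r_k$ for $k\le\kappa$, continued afterwards by independent symmetric increments $\pm c_*w(k/\lambda)/\sqrt\lambda$. Under $\mathbb P$, $\hat r_{\lfloor\lambda t\rfloor}$ converges in law to $\zeta_t$, uniformly on $[0,1]$.*

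**Proof.** Let $A_\lambda$ be the expected sum in Proposition 1, with $\nu=0$. By Corollary 1,
$$\limsup A_\lambda\le C_{\eta,K}(c_*^2-c(a)^2).$$
Split $y_k-e_k$ into its parts of modulus at most one and above one, and centre each. Use Doob's inequality for the first part, absolute sums for the second, and (7) for the total conditional mean. We get
$$\tilde{\mathbb E}\max_{j\le\kappa}\Big|\sum_{k<j}1_{\{r_k\le K\}}(y_k-e_k)\Big|\le2\sqrt{A_\lambda}+3A_\lambda .$$
Also $\tilde{\mathbb P}(\sup_kr_k>K)\le C/K$. Thus $\max_{j\le\kappa}|r_j-r_0-\sum_{k<j}e_k|$ tends to zero in probability as $\lambda\to\infty$ and then $c(a)\to c_*$. By (3), this holds under $\mathbb P$ as well.

Continue the $e_k$ after $\kappa$ using the same independent signs, with $c(a)$ in place of $c_*$. By (12), (13) and the martingale central limit theorem [EthK, Theorem 7.1.4], their partial sums converge under $\mathbb P$ to $c(a)\int_0^tw\,dW$. Let $c(a)\to c_*$. □

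From now on let $\eta=\eta_\lambda\ge1/\lambda$ tend to zero so slowly that Proposition 2 and the first claim of Corollary 1 persist, together with
$$\max_{k\le\kappa}|\rho_k-F(k/\lambda,r_k)|\to0\quad\text{in probability}. \tag{14}$$
Since $F(t,r)\ge F(0,r)$ for $r\ge0$, it follows that $r_\kappa1_{\{\rho_\kappa<\eta\}}\to0$ in probability.

In any joint subsequential limit $(\zeta,\kappa^*)$ of $(\hat r,\kappa/\lambda)$, we have $\zeta\ge0$ on $[0,\kappa^*]$, and either $\zeta_{\kappa^*}=0$ or $\kappa^*=1$. But $\zeta$ takes negative values immediately after its first zero. Hence
$$(\hat r_{\lfloor\lambda\,\cdot\rfloor},\ \kappa/\lambda)\Longrightarrow(\zeta,\theta). \tag{15}$$

It remains to show that a small reputation collapses quickly. Let $n(t)$ count the voluntary disclosures up to $t$.

**Proposition 3 (Collapse).** *With high probability,*
$$|n(t)-\lambda t|\le2\sqrt\lambda\log\lambda\ \text{ for }t<\theta_\lambda,\qquad\rho(t)\le\underline\rho^{1/2}\ \text{ for }\theta_\lambda\le t<1. \tag{16}$$
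*Moreover, $\theta_\lambda-\kappa/\lambda\to0$ in probability.*

**Proof.** Under the candid type $n$ is Poisson, and it leaves the stated band with probability at most $2\exp(-(2-o(1))\log^2\lambda)$. Before $\theta_\lambda$, the density of the public law relative to the candid law is $\rho_0/\rho(t)\le1/\underline\rho$. This proves the first part of (16). By the martingale maximal inequality, the second part fails with probability at most $\underline\rho^{1/2}$.

Since $\rho_{\kappa-1}\ge\eta>\underline\rho^{1/2}$, (16) gives $\theta_\lambda\ge t_{\kappa-1}\ge\kappa/\lambda-o(1)$. The reverse bound is trivial if $\kappa\ge(1-\eta)\lambda$. So fix $\delta>0$ and work on $A=\{\rho_\kappa<\eta,\ r_\kappa\le\delta\}$.

Let $\mathcal K$ be the set of regular spells $k\ge\kappa$ with $t_k<\theta_\lambda$ and $r_k\le1$. In these spells $y_k^-\le1$, and $\tilde{\mathbb P}_Q(L<\frac12)\le CH_k^2$. So (10) gives
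$$c\le H_k+2\sqrt\lambda\,\tilde{\mathbb E}_My_k^-+C\sqrt\lambda\,H_k^2 .$$
Taylor's formula, applied to the nonnegative supermartingale $1-e^{-r_k}$, gives $\tilde{\mathbb E}[1_A\sum_{k\in\mathcal K}(y_k^-)^2]\le C\delta$. There are at most $\lambda+1$ spells on average. By Cauchy–Schwarz and Lemma 4,
$$\tilde{\mathbb E}[1_A\,\#\mathcal K]\le C\lambda\sqrt\delta+C\sqrt\lambda\log^2\lambda .$$

Also $\tilde{\mathbb P}(A,\ \sup_{k\ge\kappa}r_k>1)\le\delta$, and the number of irregular spells is $O(\sqrt\lambda)$ in probability. As $\delta$ is arbitrary, at most $\kappa+o(\lambda)$ spells begin before $\theta_\lambda$, in probability. By (16), at least $\lambda\theta_\lambda-o(\lambda)$ do. □

**Proof of Theorem 3b.** Convergence of $\theta_\lambda$ follows from (15) and Proposition 3. Put $k(t)=n(t)\wedge\kappa$. By the definition of $\kappa$, $k(t)/\lambda-t\wedge(\kappa/\lambda)\to0$ uniformly. So (14) and (15) give the stated limit for $\rho_{k(t)}$.

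On a compact subset of $[0,1)$, with high probability $n(t)>\kappa$ occurs only if $\rho_\kappa<\eta$. In that case all later reputations are below $\sqrt\eta$ with high probability. Hence $\rho_{n(t)}$ has the same limit.

For $t<1$ we have $\mathbb P(\theta_\lambda\le t,\ \text{candid})\le\underline\rho$. So the conditional probability in (2) tends to $\mathbb P(\theta\le t)/(1-\rho_0)$, which the reflection principle evaluates. □

**Proof of Theorem 3a.** (i) The limit in (2) tends to one as $t\to1$. With high probability, the number of observations up to $t$ stays within $\sqrt\lambda\log\lambda$ of $\lambda t$. Now use (16).

(ii) Let $\mathcal R_k=\sigma X_{t_k}r_k/\lambda$ be the unscaled continuation premium, and put
$$\mathcal R^*=1_{\{\text{opportunist}\}}\sum_{k:\ \theta_\lambda\le t_k<1}\mathcal R_k .$$
Conditioning each term on $\mathcal F_{t_k}$ replaces the indicator by $1-\rho_k$. Lemma 4, Cauchy–Schwarz and the maximal inequality then give
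$$\mathbb E\mathcal R^*\le\frac C\lambda\,\mathbb E\Big[(1+n(1))\sup_tX_t\sup_{\theta_\lambda\le t<1}\rho(t)^{1/2}\Big]\le C\underline\rho^{1/4},$$
where an empty supremum is zero. Let $\mathcal G_t$ be the manager's information at an observation, including his decision but not the ensuing lottery. By the maximal inequality again, with high probability $\mathbb E[\mathcal R^*\mid\mathcal G_t]\le\lambda^{-6}$ at all observations.

Consider an observation by the opportunist at $t\ge\theta_\lambda$. If he discloses, his remaining premium is at most $\mathbb E[\mathcal R^*\mid\mathcal G_t]$, while withholding secures at least $\Gamma_t(X_t)$. If he withholds, it is at most $\Gamma_t(X_t)+\mathbb E[\mathcal R^*\mid\mathcal G_t]$, while disclosure secures at least zero. His decisions are almost surely optimal. So a departure from the threshold rule requires $|\Gamma_t(X_t)|\le\lambda^{-6}$.

Condition on the history up to the previous observation and on the waiting time $\Delta$ since then. Then $\gamma_t$ is known, and $\log X_t$ is normal with variance $\sigma^2\Delta$. The expected number of observations with $|\log(X_t/\gamma_t)|\le\lambda^{-2}$ is therefore at most
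$$C(\lambda+1)\lambda^{-2}\,\mathbb E\Delta^{-1/2}=O(\lambda^{-1/2}).$$
With high probability, also $\inf X\ge1/\lambda$ and no observation falls within $\lambda^{-2}$ of time $1$. Then (1) gives $|\Gamma_t(X_t)|\ge c\lambda^{-5}$ at every observation, so there is no departure.

(iii) Consider regular spells with $\rho_k\le\underline\rho^{1/2}$. In them $R_k=o(1)$ by Lemma 4, so $H_k\ge c$ by (10). Now
$$H_k^2\le\tilde{\mathbb E}_Q|L-1|\le2\,\tilde{\mathbb P}_M(\text{the first observation is withheld}).$$
By (3), this event has $\mathbb P_M$-probability at least some $c_0>0$. Choose $s_0$ with $e^{-s_0}\le c_0/2$. With probability at least $c_0/2$, the first observation is withheld before $s_0$, and a further exponential wait follows. Hence $\mathbb E_M[\tau\wedge s_1]\ge1+c_0/4$ for a large fixed $s_1$.

By Doob's inequality, the centred partial sums of $\tau\wedge s_1$ over these spells are uniformly $O(\sqrt\lambda)$ in probability. With (16), it follows that every subinterval of $[\theta_\lambda,1]$ of length $l$ contains at most $\lambda l/(1+c_0/4)+O(\sqrt\lambda)$ disclosures. It contains $\lambda l+O(\sqrt\lambda)$ observations, and both errors are uniform in probability. □

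## 6 Conclusions

When news is frequent and the market allows that the manager may be candid, statistical scrutiny alone produces a nearly candid phase followed by one irreversible switch. The limiting premium and the limiting law of the switch do not depend on which equilibrium is played. The limit theorems do not describe small $\lambda$, and we do not claim that the equilibrium or its sparing thresholds are unique. The constant $c_*$ is characterized and bounded but not evaluated in closed form. The switching law (2) does not involve it.

## Appendix A

**Proof of Theorem 1.** Fix $\lambda$. Put $A=\lambda e^\lambda(\max w)/\varepsilon$ and $\bar R(t)=2Ae^{\lambda(1-t)}$. A *payoff correspondence* $\mathcal V$ assigns to each $(t,\rho)\in[0,1]\times(0,1]$ a nonempty compact interval in $[0,\bar R(t)]$, and has closed graph.

*Step 1: describing one spell.* Let $\mathcal Y$ be the set of probability kernels $\pi_{s,x}(d\alpha,dR)$ from $(0,\lambda)\times\mathbb R$ to $[0,e^\lambda]\times[0,\bar R(0)]$ that satisfy $\alpha\le e^s$. We identify kernels that agree almost everywhere. In the weak* topology of Young measures, $\mathcal Y$ is compact, convex and metrizable. The pair $(\alpha,R)$ gives the flux and the promised continuation value attached to a label.

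Given $(t,\rho,\pi)$, put $D=\lambda(1-t)$, $a=\int\alpha\,d\pi$ and $v=1+Ja\in[1,e^s]$. Let $v_M=1+(1-\rho)Ja$ and, as (4) requires,
$$p_s=\tilde{\mathbb E}[Z_sv_M(s,b_s)]\,\big/\,\tilde{\mathbb E}[(1-\varepsilon Z_s)v_M(s,b_s)].$$
Let $\phi(s,b_s)$ be the integrand in (5). The value $\Theta$ of withholding solves
$$\Theta(s,x)=\int_s^De^{-(u-s)}\,\tilde{\mathbb E}\Big[\phi(u,b_u)+\int\max\{R,\Theta(u,b_u)\}\,d\pi_{u,b_u}\ \Big|\ b_s=x\Big]du .$$
In the supremum norm with weight $1+e^{-\varepsilon x}$, Picard iteration for this Volterra equation converges at a factorial rate, uniformly in $(t,\rho,\pi)$.

The Brownian and Brownian-bridge kernels have densities. So weak* convergence and dominated convergence show that $v(s,x)$, $p_s$ and each Picard iterate at $(s,x)$ are continuous in $(t,\rho,\pi)$. The same then holds for $\Theta(s,x)$.

*Step 2: equilibrium in one spell.* For $s<D$, let $\mathcal E(s,x)$ be the compact set of pairs $(\alpha,R)$ such that $0\le\alpha\le v$ and
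$$R\in\mathcal V\Big(t+\frac s\lambda,\ \frac\rho{\rho+(1-\rho)(v-\alpha)}\Big),\qquad\alpha=0\ \text{ if }R>\Theta,\qquad\alpha=v\ \text{ if }R<\Theta .$$
This set is nonempty. To see this, suppose neither $\alpha=0$ nor $\alpha=v$ works. Then the closed sets $\{\alpha:\max\mathcal V\ge\Theta\}$ and $\{\alpha:\min\mathcal V\le\Theta\}$ are nonempty and cover $[0,v]$. They therefore meet, and $R=\Theta$ works at a common point.

Call $\pi$ *admissible* if $\pi_{s,x}$ is concentrated on $\mathcal E(s,x)$ for almost all $(s,x)$ with $s<D$.

A weak* limit of kernels concentrated on sets $\mathcal E_j(s,x)$ is concentrated on their upper limit. This follows by testing against the distance to $\bigcup_{j\ge n}\mathcal E_j(s,x)$. So, by Step 1, the map sending $\pi$ to the kernels concentrated on its sets $\mathcal E$ has closed graph. Its values are convex, and nonempty by measurable selection. The Kakutani–Fan–Glicksberg theorem gives an admissible kernel. The same limiting argument shows that admissibility survives limits in $(t,\rho,\pi)$ and decreasing limits in $\mathcal V$.

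Given an admissible $\pi$, let the label generate $(\alpha,R)$, and let the opportunist withhold with probability $\alpha/v$. As in Lemma 1, this rule $S$ has flux $a$. So the prices and posteriors above are Bayesian, and $S$ is optimal with value $\Theta(0,0)$.

As $R\ge0$, this value is at least $\rho f(Q)+(1-\rho)f(S)=0$. The expected flow is at most $A$, and no disclosure precedes the first observation. So the value is at most $A+\bar R(t)/2\le\bar R(t)$.

*Step 3: joining the spells.* Let $\mathcal V_0(t,\rho)=[0,\bar R(t)]$. Let $\mathcal V_{j+1}(t,\rho)$ be the convex hull of the values of kernels admissible for $\mathcal V_j$. By Step 2 these are decreasing payoff correspondences, and so their intersection $\mathcal V_\infty$ is a payoff correspondence. By compactness, both endpoints of $\mathcal V_\infty(t,\rho)$ are values of kernels admissible for $\mathcal V_\infty$. Choose such kernels measurably in $(t,\rho)$. This is possible because a Borel set with nonempty compact sections has a Borel selector [Kec, Theorem 18.18].

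Start with any promised value in $\mathcal V_\infty(0,\rho_0)$. At the start of each spell, let the lottery select an endpoint so that its mean is the promised value, and play the corresponding kernel. A disclosure determines the next time, reputation and promise. Prices are Bayesian, and the promises satisfy the Bellman equation. The promises are bounded and there are finitely many observations. Iterating the Bellman equation therefore shows that the strategy is optimal. □

## Appendix B – technicalities

### B.1 The constant $c_*$

Write $|f|_s=(\mathbb Ef(s,b_s)^2)^{1/2}$. Since $|Ja|_s\le\int_0^s|a|_u\,du$, Young's inequality gives $\|Ja\|\le2\|a\|$. With $\xi=Ja-a$, Gronwall's inequality gives
$$|Ja|_s\le\int_0^s|a|_u\,du\le\int_0^se^{s-u}|\xi|_u\,du. \tag{17}$$
In particular, $\xi\ne0$ when $a\ne0$.

The adjoint of $J$ is $J^*g(s,x)=\int_0^\infty e^{-u}\,\mathbb Eg(s+u,x+b_u)\,du$. So $J^*x=x$ and $J^*(sx)=(s+1)x$. It follows that $\langle x,a\rangle=\langle(s-2)x,\xi\rangle$, and $c_*^2\le\|(s-2)x\|^2=2$.

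By scaling and truncation,
$$-\langle x,a\rangle\le c_*\|Ja-a\|\qquad\text{for all }a\ge0\text{ with }\|a\|<\infty. \tag{18}$$
Let $h_j$ be the orthonormal Hermite polynomials, and put $f_j(s)=\mathbb E[f(s,b_s)h_j(b_s/\sqrt s)]$. Since $s^{j/2}h_j(b_s/\sqrt s)$ is a martingale,
$$(Ja)_j(s)=\int_0^s(u/s)^{j/2}a_j(u)\,du. \tag{19}$$

Take $a=x^-$. Then $-\langle x,a\rangle=\frac12$ and $a_j=\alpha_j\sqrt s$, where $\sum\alpha_j^2=\frac12$ and $\alpha_1^2=\frac14$. With $m_j=2/(j+3)$, (19) gives
$$\|Ja-a\|^2=\sum_j\alpha_j^2(1-4m_j+6m_j^2)\le\tfrac38,$$
because the bracket is at most $1$ and equals $\frac12$ for $j=1$. Hence $c_*^2\ge2/3$.

### B.2 Concealment of unbounded duration

**Lemma 6.** *Let $a\ge0$ be square integrable on bounded time intervals, and put $v=Ja$ and $\xi=v-a$. If $\|\xi\|<\infty$ and $\mathbb Ev(s,b_s)\le2e^{s/2}$ for all $s$, then*
$$-\int_0^\infty e^{-s}\,\mathbb E[b_sv(s,b_s)]\,ds\le c_*\|\xi\| .$$

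**Proof.** By (17), $|v|_s\le e^s\|\xi\|$. Since $v\ge0$, two applications of Cauchy–Schwarz give $v_j(s)=O(e^{3s/4})$ for each $j$.

Fix $j$. Put $y=e^{-s/2}v_j$ and $g=\frac12-\frac j{2s}$. By (19), $y'=gy-e^{-s/2}\xi_j$. The growth bound excludes the homogeneous solution, so
$$y(s)=\int_s^\infty e^{-(u-s)/2}(u/s)^{j/2}\,e^{-u/2}\xi_j(u)\,du\longrightarrow0\qquad(s\to\infty).$$
Near zero, (19) gives $y(s)^2=o(s)$. Thus $gy^2$ vanishes at both ends, and integration by parts yields
$$\int_0^\infty e^{-s}\xi_j^2\,ds=\int_0^\infty\big(y'^2+(g^2+g')y^2\big)ds .$$
Here $g^2+g'\ge0$, and for $s\ge1$,
$$g^2+g'=\frac{(s-j-1)^2+2s-1}{4s^2}\ge\frac1{4s}.$$
Summing over $j$ gives $\int_1^\infty e^{-s}|v|_s^2\,ds/s\le4\|\xi\|^2$. So there are $s_n\to\infty$ with $e^{-s_n}|v|_{s_n}^2\to0$.

Let $a^n=a1_{\{s\le s_n\}}$. For $s>s_n$ we have $Ja^n(s,b_s)=\mathbb E[v(s_n,b_{s_n})\mid b_s]$. Therefore
$$\|Ja^n-a^n\|^2\le\|\xi\|^2+e^{-s_n}|v|_{s_n}^2,$$
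$$\langle x,a^n\rangle=\langle x,Ja^n\rangle=\int_0^{s_n}e^{-s}\,\mathbb E[b_sv(s,b_s)]\,ds+e^{-s_n}\sqrt{s_n}\,v_1(s_n).$$
The last term tends to zero. Apply (18) to $a^n$ and let $n\to\infty$. □

### B.3 Proof of Lemma 3

Suppose the lemma fails. Since $|d|\le CH$, there is then a sequence of regular spells with $\lambda\to\infty$, $0<H\to0$ and
$$d/H>c_*w(t_k)\chi/H+\delta. \tag{20}$$
As $\chi\le CH$, we may assume that $w(t_k)\to\bar w$ and $\chi/H\to\bar\chi$. In the $n$th spell of the sequence, write the flux of $M$ as $Ha^n$. Then $Ja^n-a^n$ is the average over labels of $(L-1)/H$.

By Lemma 1, $|L-1|\le(1+e^{s/2})|\sqrt L-1|$. So $(L-1)/H$ is bounded in $L^2$ on bounded time intervals, and by (17) so is $a^n$. Along a subsequence, $a^n\to a\ge0$ weakly on every such interval. Put $v=Ja$ and $\xi=v-a$.

The multiplier $L^{-1/2}1_{\{|L-1|\le\delta\}}$ is bounded and tends to one in measure. So it does not change the weak limits of $(L-1)/H$. Weak lower semicontinuity of the norm now gives $\|\xi\|\le\bar\chi$.

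For each $s$, $Ja^n(s,b_s)\to v(s,b_s)$ weakly in $L^2$. By (8),
$$e^{-s}\,\tilde{\mathbb E}Ja^n(s,b_s)\le2e^{-s/2}+H,$$
so $\mathbb Ev(s,b_s)\le2e^{s/2}$. By (4),
$$\frac{p_s}H=\frac{\tilde{\mathbb E}[Z_s\,Ja^n]}{\tilde{\mathbb E}[(1-\varepsilon Z_s)(1+HJa^n)]}\longrightarrow\mathbb E[b_sv(s,b_s)].$$
Lemma 2 permits dominated convergence, and Lemma 6 gives
$$\frac dH\longrightarrow-\bar w\int_0^\infty e^{-s}\,\mathbb E[b_sv(s,b_s)]\,ds\le c_*\bar w\bar\chi .$$
This contradicts (20). □

**Symbols list:**

- $\lambda,\sigma,w$: news intensity, volatility and pay weight, §2.
- $\rho,\Pi_\lambda$: reputation and reputational premium, §2.
- $\gamma_t,\theta_\lambda$: sparing threshold and switching time, §2.
- $c_*,\Sigma,F,\zeta$: the constant, functions and process describing the limit, §2.
- $Q,S,M,L$: candid, opportunist and expected rules, and the signal density, §3.1.
- $p_s,d_k$: scaled price of silence and candid type's discount, §§3.1–3.2.
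- $R_k,r_k,\ell_k$: scaled continuation premiums and the loss from candour, §3.2.
- $H_k$: Hellinger distance, §3.3.
- $\Psi_k,\kappa$: duality gap and stopping index, §3.4.
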